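# Sharp Sample Complexity of Mix Hard Thresholding Pursuit: A Geometric Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mix hard thresholding pursuit (MixHTP) seeks a vector with at most $s$ nonzero entries in at most $S$ out of $N$ groups of size $d$, by applying an entrywise and a group thresholding in succession. We ask how many Gaussian measurements it needs, and whether the order of the two thresholdings matters. Let $L=S\ln(eN/S)$, and let $H=L+s\ln(eSd/s)$ be the entropy of the model. For unit stepsize and $m\gg H$ measurements, we prove that each order has a sharp all-or-nothing threshold. When groups come first, the threshold for recovering all signals is $\sqrt{8Sd(H+L)}$, which has the order of the geometric mean of $Sd$ and $H$. Hence MixHTP can succeed when neither the restricted isometry property nor its group version can hold. When entries come first, the threshold is $2s\ln(eNd/s)$. Either order can be better by an unbounded factor. Under a stronger growth condition, the group-first threshold for a signal fixed in advance is $2\sqrt{SdL}$, which can be polynomially smaller than the uniform one.

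**Keywords:** Hard thresholding pursuit · Mix sparse structure · Sample complexity · Phase transition · Second moment method

## 1 Introduction

Problems in genomics, communication and portfolio selection lead to linear systems $b=A\bar x$, with $A\in\mathbb R^{m\times n}$ and $m\ll n$, whose solution is sparse at two scales. Let $[n]$ be partitioned into groups $\mathcal G_1,\dots,\mathcal G_N$ of size $d$. Let $\mathcal M$ be the set of vectors with at most $s$ nonzero entries and at most $S$ nonzero groups. The recovery problem is
$$\min_x\ \|Ax-b\|^2\quad\text{s.t. } x\in\mathcal M\cap\mathcal C. \tag{1}$$
We take $\mathcal C=\mathbb R^n$ or $\mathbb R^n_+$, $N\ge 2S$, and $s=kS$ for an integer $1\le k\le d$. We write
$$L:=S\ln\frac{eN}{S},\qquad H:=L+s\ln\frac{ed}{k}.$$

The benchmark for the number of measurements is $H$. This order is necessary for stable recovery [4]. It is attained by model-based algorithms [1] with the exact projection onto $\mathcal M$, which can be computed by dynamic programming [15]. It is also attained by thresholding along a decreasing schedule of levels [16]. The sparse group Lasso comes close to it [4], and hierarchical thresholding attains it when each group has its own budget [12].

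Hu, Hu, Yang and Zhang [10] proposed MixHTP for (1). It is hard thresholding pursuit [6] with the projection replaced by two successive thresholdings, either entries first ($r=0$) or groups first ($r=1$). For unit stepsize they proved linear convergence when
$$\max(\delta_{3s},\Delta_{3S})<1/3, \tag{2}$$
where $\delta_{3s}$ and $\Delta_{3S}$ are the constants of the restricted isometry property (RIP) and of the group RIP. Their Gaussian bound [10, Corollary 4.3] has order $(d/k)^2s\ln(en/s)$. The best order that (2) permits is $s\ln(en/s)+Sd$, which is the sum of the costs of using either structure alone. Condition (2) does not distinguish the two orders, although [10, Remark 4.1] favours $r=0$.

This leaves a natural question. *Does MixHTP save any measurements by using both structures, and does the order matter?* We answer it in terms of
$$m_0:=2s\ln\frac{en}{s},\qquad m_1:=\sqrt{8Sd\,(H+L)},\qquad m_*:=2\sqrt{SdL}.$$
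Let $A$ be Gaussian, let the stepsize be one, and let $m/H\to\infty$.

- If $m\ge(1+\epsilon)m_r$, then MixHTP of order $r$ recovers every vector of $\mathcal M\cap\mathcal C$ at a linear rate. If $m\le(1-\epsilon)m_r$, then for some signal every iterate has relative error at least $1-o(1)$ (Theorem 4.1). Any other constant stepsize changes these bounds by at most a constant factor.
- For $r=1$ and a signal fixed in advance, the threshold is $m_*$, provided that $N/S\to\infty$ and $m\gg H^2/L$ (Theorem 4.2).

The number $m_1$ can be of smaller order than both $s\ln(en/s)$ and $Sd$, and the reason is a cancellation. After a gradient step, the squared norm of every group carries a bias of about $d/m$ times the squared residual. The group RIP requires this bias to be small. But the bias is the same for all groups, so only the fluctuation around it, of order $\sqrt d/m$, affects their ranking.

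Such a square root is classical in chi-square testing [2] and in support recovery for Gaussian sequence models [11]. Here it must be controlled along an adaptive iteration, for all signals at once, and with the exact constant. The form of $m_0$ is familiar from correlation thresholding and the Lasso [5, 14]. Hegde, Indyk and Schmidt [9] showed, with an adversarial oracle, that an approximate projection can fail at the optimal sample size. Zhang et al. [16] observed that their proof depends on the order of their two steps. To our knowledge, no lower bound for MixHTP beyond the general one, and no guarantee for it without the RIP and the group RIP, was known. Our lower bound for $r=1$ combines a second moment estimate with concentration, a device due to Frieze [8].

We write $x_U$ for the vector that agrees with $x$ on $U$ and vanishes elsewhere. The columns of $A$ are $a_j$, and $A_U$ is the submatrix with columns in $U$. We put $\mathcal G_I:=\bigcup_{i\in I}\mathcal G_i$, $E:=A^\top A-\mathrm{Id}$, $\theta_r:=m_r/m$ and $\theta_*:=m_*/m$. A Gaussian matrix $A$ has independent $\mathcal N(0,1/m)$ entries. Limits are taken along an arbitrary sequence of parameters $(m,N,d,S,k)$. The abbreviation w.h.p. means with probability tending to one, and $O_P$, $o_P$ denote orders in probability.

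Section 2 contains the estimates for Gaussian matrices, and Section 3 analyzes one iteration. The thresholds are proved in Section 4. Section 5 compares the two orders, and Section 6 concludes.

## 2 Restricted Isometry and Energy Differences

### 2.1 Definitions

A *frame* is a pair $(I,T)$ with $I\subseteq[N]$, $|I|=S$, $T\subseteq\mathcal G_I$ and $|T|=s$. There are $\binom NS\binom{Sd}{s}\le e^H$ frames. A set is *admissible* if it lies in the set $T$ of some frame. Thus the admissible sets are the supports of vectors in $\mathcal M$. A union of two admissible sets is called *double*.

**Definition 2.1.** The constant $\delta$ is the maximum of $\|A_R^\top A_R-\mathrm{Id}\|_2$ over all unions $R$ of three admissible sets.

This is a model-based RIP constant in the sense of [1]. If $R$ is such a union and contains $V\cup\operatorname{supp}(h)$, then
$$\|(Eh)_V\|\le\delta\|h\|. \tag{3}$$

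We treat both orders together. For $r=0$, a *block* is a single coordinate and $M:=s$. For $r=1$, a block is a group and $M:=S$. Given a frame, let $\bar\Phi:=T$ if $r=0$ and $\bar\Phi:=\mathcal G_I$ if $r=1$. The $M$ blocks of $\bar\Phi$ are *true*, and the others are *false*.

A *swap* is a pair $(U,V)$ in which $U$ is a union of true blocks and $V$ is a union of equally many false blocks. A *piece* of a vector is its restriction to a union of blocks. Every signal $\bar x\in\mathcal M$ is given a frame with $\operatorname{supp}(\bar x)\subseteq T$.

**Definition 2.2.** For $U,V\subseteq[n]$, let
$$Q_{U,V}(h):=\|(Eh)_V\|^2-\|(Eh)_U\|^2,\qquad P_V(h):=\|(Eh)_V\|^2-\frac{|V|}{m}\|Ah\|^2 .$$
The constant $\Theta_r$ is the maximum of $|Q_{U,V}(h)|$ over unit vectors $h$ with double support and disjoint sets $U,V$ that consist of equally many, and at most $M$, blocks.

Note that $Q_{U,V}=P_V-P_U$ when $|U|=|V|$. If $(U,V)$ is a swap and $h,p$ are supported in a common double set, polarization gives
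$$|Q_{U,V}(h)-Q_{U,V}(p)|\le\Theta_r\|h-p\|\,\|h+p\|. \tag{4}$$

### 2.2 Upper bounds for Gaussian matrices

We use three standard facts, valid for all $\beta>0$.

- **(G1)** The $\nu$ singular values of an $m\times\nu$ standard Gaussian matrix lie within $\sqrt\nu+\sqrt{2\beta}$ of $\sqrt m$, with probability at least $1-2e^{-\beta}$ [13, Corollary 5.35].
- **(G2)** A $K$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(|F-\mathbb EF|\ge\beta)\le2e^{-\beta^2/(2K^2)}$ [3, Theorem 5.6].
- **(G3)** For independent standard Gaussians $\zeta_j$ and real $\alpha_j$,
$$\mathbb P\Big(\sum_j\alpha_j(\zeta_j^2-1)>2\|\alpha\|\sqrt\beta+2\|\alpha\|_\infty\beta\Big)\le e^{-\beta}.$$

Fact (G3) is the sub-gamma bound of [3, Section 2.4], since $\ln\mathbb Ee^{z(\zeta^2-1)}\le z^2/(1-2|z|)$ for $|z|<1/2$. By (G1) and a union bound over triples of frames,
$$\mathbb P\Big(\delta>30\sqrt{(H+\beta)/m}\Big)\le2e^{-\beta}\quad\text{if } m\ge H+\beta. \tag{5}$$

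**Lemma 2.1.** *Let $A$ be Gaussian. Fix a double set $R$, a subspace $Y$ of vectors supported in $R$, and disjoint sets $U,V$ with $|U|+|V|\le D$. Let $w\ge4$ and $\beta>0$. With probability at least $1-2(3w)^{\dim Y}e^{-\beta}$, all $h\in Y$ satisfy*
$$|P_V(h)-P_U(h)|\le\left[\frac{1+\delta}{1-2/w}\cdot\frac{2\sqrt{D\beta}+2\beta+2s}{m}+\delta^2\right]\|h\|^2.$$

*Proof.* Let $\alpha:=\mathbf 1_V-\mathbf 1_U$. Then
$$P_V(h)-P_U(h)=\sum_j\alpha_j\big((Eh)_j^2-\|Ah\|^2/m\big).$$
By (3), the terms with $j\in R$ contribute at most $\delta^2\|h\|^2+2s\|Ah\|^2/m$ in absolute value. The other terms add up to the quadratic form
$$\frac1m\sum_{j\notin R}\alpha_j\big(m\langle a_j,u\rangle^2-\|u\|^2\big)$$
evaluated at $u=Ah$.

Condition on $A_R$. For a fixed unit vector $u\in AY$, (G3) bounds the absolute value of this form by $(2\sqrt{D\beta}+2\beta)/m$, with probability at least $1-2e^{-\beta}$. The unit sphere of $AY$ has a $(1/w)$-net of size at most $(3w)^{\dim Y}$. Passing from the net to the sphere costs a factor $(1-2/w)^{-1}$ [13, Lemmas 5.2 and 5.4]. Finally, $\|Ah\|^2\le(1+\delta)\|h\|^2$. □

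**Proposition 2.1.** *Let $A$ be Gaussian and $m/H\to\infty$.*

(i) *$\delta=O_P(\sqrt{H/m})$ and $\Theta_r=O_P(\theta_r+H/m)$.*

(ii) *If $\theta_r$ is bounded, then $Q_{U,V}(p)\le(\theta_r+o_P(1))\|p\|^2$, uniformly over all frames $(I,T)$, their swaps $(U,V)$, and vectors $p$ supported in $T$.*

(iii) *Let $r=1$, let $N/S\to\infty$, and let $\bar x\in\mathcal M$ be deterministic. Uniformly over its swaps $(U,V)$ and pieces $p$,*
$$|P_V(p)|\le\big(\theta_*+o_P(1+\theta_*)\big)\|p\|^2,\qquad |P_U(p)|\le o_P(1+\theta_*)\|p\|^2 .$$

*Proof.* Put $L_0:=s\ln(en/s)$ and $L_1:=L$. There are at most $e^{L_r}$ unions of at most $M$ blocks. In (i) and (ii) we apply Lemma 2.1 with $D=2s$ if $r=0$ and $D=2Sd$ if $r=1$.

(i) The first claim is (5). For the second, let $R$ be the union of the sets $T$ of two frames, and let $Y$ consist of all vectors supported in $R$. Take $w=4$ and $\beta=K(H+L_r)$. The total failure probability is at most $2\cdot12^{2s}e^{2H+2L_r-\beta}$, which is arbitrarily small for a large constant $K$. Also, $\sqrt{D\beta}+\beta+s=O(m_r+H)$.

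(ii) For $r=1$ we first note that $Sds=o(m^2)$. Indeed, for any $K>1$ we have $Sds\le KH^2$ if $d/k\le K$, and $Sds\le m_1^2/\ln K$ otherwise. Choose $w\to\infty$ so slowly that $wH=o(m)$ and, if $r=1$, $wSds=o(m^2)$.

Let $Y$ consist of the vectors supported in $T$, and take $\beta=H+L_r+ws$. There are at most $2^se^{H+L_r}$ choices of a frame and a swap. The total failure probability is therefore at most $2(6w)^se^{-ws}\to0$. If $r=0$, then $2\beta=m_0+o(m)$ and $\sqrt{D\beta}=o(m)$. If $r=1$, then $2\sqrt{D\beta}\le m_1+o(m)$ and $\beta=o(m)$.

(iii) Apply Lemma 2.1 with one of the two sets empty, $Y=\operatorname{span}(p)$, $D=Sd$ and $w=\sqrt{L/S}\to\infty$. Take $\beta=L+wS$ for the sets $V$ and $\beta=wS$ for the sets $U$. There are at most $2^S$ pieces, $e^L$ sets $V$ and $2^S$ sets $U$. The total failure probability is at most $12w4^Se^{-wS}\to0$. The claim follows because $wS=o(L)$. □

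### 2.3 Moderate deviations

**Lemma 2.2.** *Let $W$ be an $m\times D$ standard Gaussian matrix, and put $X(u):=\|W^\top u\|^2-D$. Let $u,u'$ be unit vectors and $\gamma:=\langle u,u'\rangle$.*

(i) *Let $\lambda\to\infty$, $\lambda=o(D)$ and $\tau:=2\sqrt{D\lambda}$. Let $\mathcal B^\pm(u)$ be the event $\pm X(u)\in[\tau,2\tau]$. For either sign, uniformly in $\gamma$,*
$$\mathbb P(\mathcal B^\pm(u))=e^{-(1+o(1))\lambda},\qquad \mathbb P\big(\mathcal B^\pm(u)\cap\mathcal B^\pm(u')\big)\le e^{-(2-|\gamma|-o(1))\lambda}.$$

(ii) *Let $0<\beta\le D$. Given any value of $W^\top u$ with $X(u)\le D$, the bound $|X(u')-\gamma^2X(u)|\le6\sqrt{D\beta}$ holds with conditional probability at least $1-4e^{-\beta}$.*

*Proof.* (i) The upper bound for one event is (G3). By Stirling's formula, the $\chi^2_D$ density at $D(1+v)$, for $|v|\le1/2$, is at least a constant times $D^{-1/2}\exp(-\frac D2(v-\ln(1+v)))$. Integrating over $\pm X(u)\in[\tau,\tau+\sqrt D]$ gives the lower bound.

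The matrix $uu^\top+u'u'^\top$ has eigenvalues $1\pm\gamma$, and its other eigenvalues vanish. Hence $\pm(X(u)+X(u'))$ is a sum as in (G3), with $\|\alpha\|^2=2D(1+\gamma^2)$ and $\|\alpha\|_\infty\le2$. It reaches $2\tau$ with probability at most $\exp(-(2-o(1))\lambda/(1+\gamma^2))$. It remains to note that $2/(1+\gamma^2)\ge2-|\gamma|$.

(ii) The case $|\gamma|=1$ is trivial. Otherwise write $u'=\gamma u+\sqrt{1-\gamma^2}\,v$ with a unit vector $v\perp u$. Then $W^\top v$ is independent of $W^\top u$, and
$$X(u')-\gamma^2X(u)=(1-\gamma^2)X(v)+2\gamma\sqrt{1-\gamma^2}\,\langle W^\top u,W^\top v\rangle .$$
By (G3), the first term exceeds $4\sqrt{D\beta}$ in absolute value with probability at most $2e^{-\beta}$. The second is conditionally a centered Gaussian of variance at most $2D$. It exceeds $2\sqrt{D\beta}$ in absolute value with probability at most $2e^{-\beta}$. □

## 3 Mix Hard Thresholding Pursuit

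Let $\mathcal T_0$ keep $s$ entries of largest magnitude, and let $\mathcal T_1$ keep $S$ groups of largest Euclidean norm. Ties are broken arbitrarily. Since $\mathbf 0\in\mathcal C$, the perturbation step of [10] is not needed, and the algorithm reads as follows.

**Algorithm 1** (MixHTP [10]). Fix a stepsize $\mu>0$ and an order $r\in\{0,1\}$. Start from $x^0=\mathbf 0$, and for $t=0,1,\dots$ compute

1. $y^{t+1}:=x^t+\mu A^\top(b-Ax^t)$;
2. $\Xi^{t+1}:=\operatorname{supp}\mathcal T_{1-r}(\mathcal T_r(y^{t+1}))$;
3. $x^{t+1}:=\arg\min\{\|Ax-b\|:\ x\in\mathcal C,\ \operatorname{supp}(x)\subseteq\Xi^{t+1}\}$.

We use the following conventions from now on.

**(H1)** We have $\bar x\in\mathcal M\cap\mathcal C$ and $b=A\bar x$. The stepsize is a constant, and $\mu_-:=\min(1,\mu)$, $\mu_+:=\max(1,\mu)$. The constants $C,C_0$ depend only on $\mu$, and $C$ may change from line to line.

**(H2)** The set $\Phi^t$ is the union of the $M$ blocks kept by the first thresholding of $y^t$, and $\Phi^0=\Xi^0=\emptyset$. The error is $h^t:=\bar x-x^t$. The piece lost in the first thresholding is $p^t:=\bar x_{(\Phi^t)^c}$.

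The three lemmas of this section are deterministic and assume $\delta\le1/2$.

**Lemma 3.1** (Pursuit). *With $\Xi=\Xi^t$, we have $\|x^t-\bar x_\Xi\|\le2\delta\|\bar x_{\Xi^c}\|$ and $\|\bar x_{\Xi^c}\|\le\|h^t\|\le2\|\bar x_{\Xi^c}\|$.*

*Proof.* Put $v:=x^t-\bar x_\Xi$. Since $\bar x_\Xi$ is feasible in step 3, optimality gives $\langle Ax^t-b,Av\rangle\le0$. Therefore
$$(1-\delta)\|v\|^2\le\|Av\|^2\le\langle A\bar x_{\Xi^c},Av\rangle=\langle E\bar x_{\Xi^c},v\rangle\le\delta\|\bar x_{\Xi^c}\|\|v\|.$$
Both claims follow, because $h^t=\bar x_{\Xi^c}-v$ is an orthogonal decomposition. □

**Lemma 3.2** (Comparison). *Let $y=y^{t+1}$ and $h=h^t$. Let $U,V\subseteq[n]$ with $\bar x_V=\mathbf 0$, and put $Q^+:=\max(Q_{U,V}(h),0)$.*

(i) *If $\|y_U\|\le\|y_V\|$, then $\|\bar x_U\|\le\mu_+\sqrt{Q^+}+C\delta\|h\|$.*

(ii) *If $\|y_U\|\ge\|y_V\|$, then $\|\bar x_U\|\ge\mu_-\sqrt{Q^+}-C\delta\|h\|$.*

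*Proof.* Let $\Xi=\Xi^t$ and $\eta:=\delta\|h\|$. We have $y/\mu=\xi+f+Eh$, where
$$\xi:=\bar x_{\Xi^c}+\mu^{-1}\bar x_\Xi,\qquad f:=(\mu^{-1}-1)(x^t-\bar x_\Xi).$$
Both $\xi$ and $f$ are supported in $R:=T\cup\Xi$. Lemma 3.1 gives $\|f\|\le C\eta$, and (3) gives $\|(Eh)_R\|\le\eta$. Expanding the squares and using $\xi_V=\mathbf 0$, we obtain
$$\Big|\mu^{-2}\big(\|y_U\|^2-\|y_V\|^2\big)-\|\xi_U\|^2+Q_{U,V}(h)\Big|\le C\eta(\|\xi_U\|+\eta).$$
Completing the square gives $\|\xi_U\|\le\sqrt{Q^+}+C\eta$ in case (i), and $\sqrt{Q^+}\le\|\xi_U\|+C\eta$ in case (ii). Finally, $\mu_-\|\xi_U\|\le\|\bar x_U\|\le\mu_+\|\xi_U\|$. □

**Lemma 3.3** (Second thresholding). *For either order,*
$$\|h^{t+1}-p^{t+1}\|\le C_0\delta\,(\|h^t\|+\|p^{t+1}\|).$$

*Proof.* Write $y,\Phi,\Xi$ for $y^{t+1},\Phi^{t+1},\Xi^{t+1}$. The set $T\cap\Phi$ respects both budgets, so the second thresholding ensures $\|y_\Xi\|\ge\|y_{T\cap\Phi}\|$. Thus $\|y_U\|\le\|y_V\|$ for $U:=(T\cap\Phi)\setminus\Xi$ and $V:=\Xi\setminus T$.

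The set $V$ is admissible, so $Q_{U,V}(h^t)\le\delta^2\|h^t\|^2$ by (3). Lemma 3.2(i) gives $\|\bar x_U\|\le C\delta\|h^t\|$. Since $\bar x_{\Xi^c}=p^{t+1}+\bar x_U$, Lemma 3.1 completes the proof. □

Thus, when $\delta$ is small, the error is essentially the piece lost in the first thresholding.

## 4 Convergence Analysis

### 4.1 Criteria for recovery and for failure

**Lemma 4.1** (Recovery). *Let $\vartheta\ge0$ and $\rho\in(0,1)$ satisfy $\mu_+^2\vartheta<\rho^2$. There is $c=c(\mu,\rho,\vartheta)>0$ with the following property. If $\delta(1+\Theta_r)\le c$, and $Q_{U,V}(p)\le\vartheta\|p\|^2$ for all swaps and pieces of $\bar x$, then $\|h^t\|\le\rho^t\|\bar x\|$ for all $t$.*

*Proof.* We may assume $\|\bar x\|=1$. We show by induction that
$$\|h^t\|\le\rho^t,\qquad\|p^t\|\le\rho^t,\qquad\|h^t-p^t\|\le2C_0\delta\rho^{t-1}.$$
This holds for $t=0$, since $h^0=p^0=\bar x$.

The sets $U:=\bar\Phi\setminus\Phi^{t+1}$ and $V:=\Phi^{t+1}\setminus\bar\Phi$ form a swap. It satisfies $\|y^{t+1}_U\|\le\|y^{t+1}_V\|$ and $\bar x_U=p^{t+1}$. By (4),
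$$Q_{U,V}(h^t)\le(\vartheta+4C_0c/\rho)\rho^{2t}.$$
Fix $\rho'\in(\mu_+\sqrt\vartheta,\rho)$. For small $c$, Lemma 3.2(i) gives $\|p^{t+1}\|\le\rho'\rho^t$. Lemma 3.3 then gives $\|h^{t+1}-p^{t+1}\|\le2C_0\delta\rho^t$. The induction closes once $\rho'+2C_0c\le\rho$. □

A signal is *flat* if $\bar x=s^{-1/2}\mathbf 1_T$, where $T$ has exactly $k$ elements in each of $S$ groups. Fix $\epsilon\in(0,1/5)$ and put $q:=\lceil\epsilon M\rceil$. A piece $p$ of a flat signal is *large* if it omits fewer than $q$ true blocks. In that case
$$\langle p,\bar x\rangle=\|p\|^2>1-\epsilon. \tag{6}$$

**Definition 4.1.** A *$\vartheta$-trap* for a flat signal is a union $\Psi$ of $M$ false blocks such that
$$Q_{U,V}(p)\ge\vartheta q/M$$
for every large piece $p$, every union $U$ of $q$ true blocks, and every union $V$ of $q$ blocks of $\Psi$.

**Lemma 4.2** (Failure). *There is $c=c(\mu,\epsilon)>0$ with the following property. If a flat signal has a $\vartheta$-trap, $\mu_-^2\vartheta\ge1+\epsilon$ and $\delta(1+\Theta_r/\vartheta)\le c$, then $\|h^t\|^2>1-\epsilon$ for all $t$.*

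*Proof.* Since $\|h^t\|\ge\|p^t\|$, it suffices to show that every $p^t$ is large. The piece $p^0=\bar x$ is large. Lemmas 3.1 and 3.3 give $\|h^t\|\le2$ and $\|h^t-p^t\|\le3C_0\delta$ for all $t$.

Suppose that $p^t$ is large and $p^{t+1}$ is not. Then $\Phi^{t+1}$ contains a union $U$ of $q$ true blocks, so it misses a union $V$ of $q$ blocks of $\Psi$. Hence $\|y_U^{t+1}\|\ge\|y_V^{t+1}\|$. By (4) and $q/M\ge\epsilon$,
$$Q_{U,V}(h^t)\ge\vartheta q/M-9C_0\delta\Theta_r\ge(1-9C_0c/\epsilon)\,\vartheta q/M.$$
Lemma 3.2(ii) now yields
$$\sqrt{q/M}\ge\sqrt{(1+\epsilon)(1-9C_0c/\epsilon)\,q/M}-2Cc,$$
which is false for small $c$. □

### 4.2 Existence of traps

In this subsection $A$ is Gaussian, $m/H\to\infty$, and $u_p:=Ap/\|Ap\|$. The first lemma is the main step of the lower bound.

**Lemma 4.3** (Groups first). *Let $r=1$ and $\liminf\theta_1>0$. W.h.p., some flat signal has a $(1-5\epsilon)\theta_1$-trap.*

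*Proof.* The assumptions imply $Sd/H\to\infty$. Put
$$\ell:=\ln(ed/k),\qquad\Lambda:=H+L=2L+s\ell,\qquad\lambda:=\Lambda/(2S).$$
Then $\ell\to\infty$, $\lambda\to\infty$, $\lambda=o(d)$, $s\ln\ell=o(\Lambda)$ and $\Lambda=o(m_1)$.

In every group, reserve the first $d_0:=\lceil d/\ell\rceil$ coordinates for the signal. Note that $k\le d_0=o(d)$. Let $D:=d-d_0$ and $\tau:=2\sqrt{D\lambda}$. Let $W_i$ be $\sqrt m$ times the matrix of the $D$ unreserved columns of group $i$. For a set $J$ of groups, let $W_J$ be the concatenation of the $W_i$ with $i\in J$. Define $X_J$ and $\mathcal B_i^\pm$ from $W_J$ and $W_i$ as in Lemma 2.2.

In Steps 1–3 we condition on the reserved columns. By (5), we may assume that the constant of Definition 2.1, restricted to these columns, is at most a deterministic $o(1)$. The $W_i$ remain independent standard Gaussian matrices. All estimates are uniform over such reserved columns.

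Fix two disjoint families of $N_1:=\lfloor N/2\rfloor$ groups. A *configuration* $\omega=(I,T,J)$ consists of:

- a set $I$ of $S$ groups from the first family;
- a set $T$ made of $k$ reserved coordinates from each group of $I$;
- a set $J$ of $S$ groups from the second family.

The set $\Omega$ of configurations has at most $e^\Lambda$ elements. Let $\bar x_\omega:=s^{-1/2}\mathbf 1_T$ and $u_\omega:=u_{\bar x_\omega}$. A *test* of $\omega$ is a triple $(p,I',J')$, where $p$ is a large piece of $\bar x_\omega$, and $I'\subseteq I$ and $J'\subseteq J$ have $q$ elements each.

*Step 1: first moment.* Let $\mathcal A_\omega$ be the event that $\mathcal B_i^-(u_\omega)$ holds for all $i\in I$ and $\mathcal B_i^+(u_\omega)$ holds for all $i\in J$. By Lemma 2.2(i), $\mathbb P(\mathcal A_\omega)=e^{-\Lambda+o(\Lambda)}$. Let $\mathcal A'_\omega\subseteq\mathcal A_\omega$ be the event that, in addition, every test satisfies
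$$X_{J'}(u_p)\ge(1-2\epsilon)q\tau,\qquad X_{I'}(u_p)\le-(1-2\epsilon)q\tau. \tag{7}$$

Condition on values of the vectors $W_i^\top u_\omega$ for which $\mathcal A_\omega$ holds. By (6), $\langle u_p,u_\omega\rangle^2\ge1-\epsilon-o(1)$. Apply Lemma 2.2(ii) to $W_{I'}$ and $W_{J'}$ with $\beta=S\sqrt\lambda$. The error $6\sqrt{qD\beta}$ is $o(q\tau)$, and the total failure probability is at most $8\cdot4^Se^{-S\sqrt\lambda}\to0$. Hence $\mathbb P(\mathcal A'_\omega)=e^{-\Lambda+o(\Lambda)}$.

*Step 2: second moment.* For two configurations $\omega$ and $\tilde\omega$, put
$$g_1:=|I\cap\tilde I|+|J\cap\tilde J|,\qquad g_2:=|T\cap\tilde T|.$$
Then $\langle u_\omega,u_{\tilde\omega}\rangle=g_2/s+o(1)$. A shared group carries the same sign in both configurations. Lemma 2.2(i) and the independence of the groups therefore give
$$\mathbb P(\mathcal A_\omega\cap\mathcal A_{\tilde\omega})\le\exp\big(-2\Lambda+g_1g_2\lambda/s+o(\Lambda)\big).$$
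Since $g_1\le2S$ and $g_2\le s$,
$$\frac{g_1g_2\lambda}{s}=\frac{g_1}{2S}\cdot\frac{g_2}{s}\,(2L+s\ell)\le g_1\frac LS+g_2\ell .$$

Fix $\omega$ and draw $\tilde\omega$ uniformly from $\Omega$. The probability that the overlap consists of $g_1$ prescribed groups and $g_2$ prescribed coordinates is at most $(S/N_1)^{g_1}(k/d_0)^{g_2}$. Moreover, $(S/N_1)e^{L/S}\le3e$ and $(k/d_0)e^\ell\le e\ell$. Summing over the possible overlaps gives
$$\mathbb E_{\tilde\omega}\,e^{g_1L/S+g_2\ell}\le(1+3e)^{2S}(1+e\ell)^s=e^{o(\Lambda)}.$$
Thus $Z:=\sum_\omega\mathbf 1_{\mathcal A'_\omega}$ satisfies
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(\Lambda)}.$$

*Step 3: concentration.* The function
$$F:=\max_{\omega\in\Omega}\ \min_{\text{tests of }\omega}\big(\|W_{J'}^\top u_p\|-\|W_{I'}^\top u_p\|\big)$$
is $\sqrt2$-Lipschitz in the entries of the $W_i$. For $0\le v\le a$ we have $\sqrt{a+v}-\sqrt{a-v}\ge v/\sqrt a$. By (7), the event $Z>0$ therefore implies $F\ge2(1-2\epsilon)\sqrt{q\lambda}$.

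Comparing Step 2 with (G2) gives $\mathbb EF\ge2(1-2\epsilon)\sqrt{q\lambda}-o(\sqrt\Lambda)$. Since $q\lambda\ge\epsilon\Lambda/2\to\infty$, a second use of (G2) shows that w.h.p.
$$F\ge2(1-3\epsilon)\sqrt{q\lambda}. \tag{8}$$

*Step 4: the trap.* Use (G3) with $\beta=3\Lambda$, and a union bound over at most $4^Se^\Lambda$ choices of $\omega$, $p$ and $I'$. W.h.p. all tests of all configurations satisfy $\|W_{I'}^\top u_p\|\ge(1-o(1))\sqrt{qD}$. Let $\omega$ attain the maximum in $F$. By (8), each of its tests satisfies
$$\|W_{J'}^\top u_p\|^2-\|W_{I'}^\top u_p\|^2\ge(1-3\epsilon-o(1))\,4q\sqrt{D\lambda}=(1-3\epsilon-o(1))\frac qS\,m_1 .$$

Let $U=\mathcal G_{I'}$ and $V=\mathcal G_{J'}$, and let $U^\circ,V^\circ$ be their reserved parts. Then
$$Q_{U,V}(p)=\frac{\|Ap\|^2}{m}\big(\|W_{J'}^\top u_p\|^2-\|W_{I'}^\top u_p\|^2\big)+Q_{U^\circ,V^\circ}(p).$$
Apply Lemma 2.1 to $U^\circ,V^\circ$ and the vectors supported in $T$, with $w=4$ and $\beta=5\Lambda$. A union bound over all $\omega,I',J'$ shows that the last term is uniformly $O_P((\sqrt{Sd_0\Lambda}+\Lambda)/m)=o_P(\theta_1)$. Since $\|Ap\|^2\ge(1-\delta)(1-\epsilon)$ and $q/S\ge\epsilon$, w.h.p. $\mathcal G_J$ is a $(1-5\epsilon)\theta_1$-trap for $\bar x_\omega$. □

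**Lemma 4.4** (Fixed signals). *Let $\bar x$ be a deterministic flat signal.*

(i) *If $r=0$ and $\liminf\theta_0>0$, then w.h.p. $\bar x$ has a $(1-5\epsilon)\theta_0$-trap.*

(ii) *If $r=1$, $N/S\to\infty$ and $\liminf\theta_*>0$, then w.h.p. $\bar x$ has a $(1-5\epsilon)\theta_*$-trap.*

*Proof.* Condition on $A_T$, and put $u:=u_{\bar x}$.

(i) The assumptions give $n/s\to\infty$. The number of $j\notin T$ with $\langle a_j,u\rangle^2\ge(1-\epsilon)\theta_0/s$ is binomial, with mean $(n-s)(en/s)^{-1+\epsilon+o(1)}\gg s$. W.h.p. there are at least $s$ such indices. Let $\Psi$ consist of the first $s$.

Let the columns of $B$ be an orthonormal basis of $\operatorname{range}(A_T)\cap u^\perp$. The vectors $B^\top a_j$, $j\notin T$, are independent of $\Psi$. So (G1) gives $\|A_\Psi^\top B\|_2=O_P(\sqrt{s/m})=o_P(1)$. Uniformly over $p,U,V$ as in Definition 4.1, (6) yields
$$\|(Ep)_V\|\ge\langle Ap,u\rangle\|A_V^\top u\|-o_P(1)\ge\big((1-\epsilon)^{3/2}-o_P(1)\big)\sqrt{\theta_0q/s}.$$
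Since $\|(Ep)_U\|\le\delta$, the claim follows.

(ii) Let $W_i:=\sqrt mA_{\mathcal G_i}$ for $i\notin I$, and take $D=d$, $\lambda=(1-\epsilon)L/S$ and $\tau=2\sqrt{d\lambda}$. The assumptions give $\lambda\to\infty$ and $\lambda=o(d)$. By Lemma 2.2(i), the number of false groups satisfying $\mathcal B_i^+(u)$ is binomial, with mean $(N-S)(eN/S)^{-1+\epsilon+o(1)}\gg S$. W.h.p. there are at least $S$ such groups. Let $J$ consist of the first $S$.

Conditioning on the vectors $W_i^\top u$ as in Step 1 above, the first inequality in (7) holds w.h.p. for all large $p$ and all $J'\subseteq J$ of size $q$. For $V=\mathcal G_{J'}$ this gives
$$P_V(p)=\frac{\|Ap\|^2}{m}X_{J'}(u_p)\ge(1-4\epsilon-o_P(1))\,\theta_*\frac qS .$$
By Proposition 2.1(iii), $P_U(p)=o_P(\theta_*)$ uniformly. Hence $\mathcal G_J$ is the required trap. □

### 4.3 Sharp thresholds

We can now prove the main theorem. For $\mu=1$, its two parts meet at $m=m_r$.

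**Theorem 4.1** (Uniform recovery). *Let $A$ be Gaussian, let $m/H\to\infty$, and let $\{x^t\}$ be generated by Algorithm 1 with order $r\in\{0,1\}$.*

(i) *If $\rho\in(0,1)$ and $\limsup\mu_+^2m_r/m<\rho^2$, then w.h.p.*
$$\|x^t-\bar x\|\le\rho^t\|\bar x\|\quad\text{for all }\bar x\in\mathcal M\cap\mathcal C\text{ and all }t\ge0.$$

(ii) *If $\liminf\mu_-^2m_r/m>1$ and $\epsilon>0$, then w.h.p. there is a flat signal $\bar x$ such that*
$$\|x^t-\bar x\|^2>(1-\epsilon)\|\bar x\|^2\quad\text{for all }t\ge0.$$
*For $r=0$, this holds w.h.p. for any flat signal fixed in advance.*

*Proof.* (i) Choose $\vartheta$ with $\limsup\theta_r<\vartheta<\rho^2/\mu_+^2$. By Proposition 2.1(i) and (ii), the hypotheses of Lemma 4.1 hold w.h.p. for all signals at once.

(ii) We may decrease $\epsilon$ so that $\vartheta:=(1-5\epsilon)\theta_r$ eventually satisfies $\mu_-^2\vartheta\ge1+\epsilon$. Lemma 4.3 (for $r=1$) or Lemma 4.4(i) (for $r=0$) provides a $\vartheta$-trap. Proposition 2.1(i) gives $\delta(1+\Theta_r/\vartheta)=o_P(1)$, so Lemma 4.2 applies. □

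**Remark 4.1.** Recovery in (i) is exact after finitely many steps. Once $\|h^t\|$ is below the smallest nonzero magnitude in $\bar x$, Lemma 3.1 gives $\bar x_{(\Xi^t)^c}=\mathbf 0$, and hence $x^t=\bar x$.

**Corollary 4.1.** *Let $A$ be Gaussian and $\mu=1$. For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that the following holds whenever $m\ge C_\epsilon H$. The probability that Algorithm 1 recovers every vector of $\mathcal M\cap\mathcal C$ is at least $1-\epsilon$ if $m\ge(1+\epsilon)m_r$, and at most $\epsilon$ if $m\le(1-\epsilon)m_r$.*

*Proof.* A sequence of counterexamples with $m/H\to\infty$ would contradict Theorem 4.1. □

**Theorem 4.2** (Nonuniform recovery). *Let $A$ be Gaussian and $r=1$. Suppose that $N/S\to\infty$ and $mL/H^2\to\infty$. Let $\bar x\in\mathcal M\cap\mathcal C$ be deterministic.*

(i) *If $\rho\in(0,1)$ and $\limsup\mu_+^2m_*/m<\rho^2$, then w.h.p. $\|x^t-\bar x\|\le\rho^t\|\bar x\|$ for all $t$.*

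(ii) *If $\liminf\mu_-^2m_*/m>1$, $\epsilon>0$ and $\bar x$ is flat, then w.h.p. $\|x^t-\bar x\|^2>1-\epsilon$ for all $t$.*

*Proof.* Since $L\le H$, we have $m/H\to\infty$ and $\theta_1\le2\theta_*\sqrt{H/L}$. Proposition 2.1(i) gives
$$\delta\Theta_1=O_P\big(\theta_*H/\sqrt{mL}\big)+o_P(1)=o_P(1+\theta_*).$$
As in the proof of Theorem 4.1, part (i) now follows from Proposition 2.1(iii) and Lemma 4.1. Part (ii) follows from Lemma 4.4(ii) and Lemma 4.2. □

## 5 Comparison of the Two Orders

### 5.1 Neither order dominates

Table 1 evaluates the thresholds in two regimes. In both, $S\ge1$ is arbitrary, $\mu=1$, and $k=s/S\to\infty$. Both satisfy $m_*\gg H^2/L$, so Theorem 4.2 applies near $m_*$.

Table 1: Orders of magnitude, divided by $S$.

| Regime | $H$ | $m_*$ | $m_1$ | $m_0$ | $Sd$ |
|---|---|---|---|---|---|
| (a) $d=k^2$, $N=S\lceil e^k\rceil$ | $k\ln k$ | $k^{3/2}$ | $k^{3/2}\sqrt{\ln k}$ | $k^2$ | $k^2$ |
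| (b) $d=k^5$, $N=Sk^5$ | $k\ln k$ | $k^{5/2}\sqrt{\ln k}$ | $k^3\sqrt{\ln k}$ | $k\ln k$ | $k^5$ |

In regime (a), take $m=\lceil2m_1\rceil$. W.h.p. the group-first order recovers every signal, while the entry-first order fails on a given flat signal. Since $m<Sd$, no matrix of this size has $\Delta_S<1$. Since $m=o(s\ln(en/s))$, none has $\delta_{3s}<1/3$ either [7, Corollary 10.8]. Thus MixHTP succeeds where both halves of (2) are impossible.

In regime (b), the entry-first order succeeds whenever $m/H\to\infty$, and the group-first threshold is polynomially larger. Moreover, $m_1/m_*\asymp d^{1/10}$. So the uniform and nonuniform thresholds of the same algorithm differ by a power of the group size.

### 5.2 A preliminary thresholding

When $m_0$ and $m_1$ are both much larger than $H$, as in regime (a), neither order is optimal. One more thresholding repairs this. Screening entries before groups is the idea of [16], where the order $H$ is already attained. The variant below needs no schedule of levels.

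List the coordinates of $y$ by decreasing magnitude. Let $\Gamma$ be the longest initial segment that has at most $2s$ elements in every union of $S$ groups. Sorting and bisection find $\Gamma$ in time $O(n\log n)$.

**Proposition 5.1.** *Replace $\mathcal T_{1-r}(\mathcal T_r(y))$ by $\mathcal T_0(\mathcal T_1(y_\Gamma))$ in Algorithm 1. If $\delta\le1/2$, then $\|h^{t+1}\|\le C\delta\|h^t\|$ for all $t$. Hence $O(H)$ Gaussian measurements suffice for uniform recovery with probability at least $1-2e^{-H}$.*

*Proof.* Lemmas 3.1 and 3.2 use only that $\Xi^t$ is admissible, so they remain valid. Let $U$ be the set of coordinates of $T$ removed by one of the three thresholdings. We claim that there is a double set $V$, disjoint from $T$, with $\|y_U\|\le\|y_V\|$.

For the first thresholding we may assume $\Gamma\ne[n]$. By maximality, some $S$ groups contain $2s$ elements of $\Gamma$. Take for $V$ any $s$ of them outside $T$. For the other two thresholdings, take for $V$ the retained coordinates outside $T$, as in Lemma 3.3. These number at most $2s$ and lie in $S$ groups. This proves the claim.

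By (3) and Lemma 3.2(i), each thresholding removes a part of $\bar x$ of norm at most $C\delta\|h^t\|$. Lemma 3.1 and (5) complete the proof. □

## 6 Conclusions

We determined the Gaussian recovery thresholds of MixHTP for both orders of thresholding, with exact constants at unit stepsize. The first thresholding decides the outcome. Taking entries first leads to the threshold $2s\ln(en/s)$. Taking groups first leads to the geometric mean law $\sqrt{8Sd(H+L)}$, which can lie far below what the RIP and the group RIP require.

The results concern noiseless data, the starting point $\mathbf 0$, and groups of equal size; the cancellation of the bias relies on the last assumption. We have not determined the transition when $m=O(H)$, the exact constants for $\mu\ne1$, or the nonuniform group-first threshold when $m=O(H^2/L)$.
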